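# The Worst-Case Expansion of the Triangle Proximal Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Matrix Splitting Algorithm (GMSA) of Yuan, Zheng, Shen and Ghanem minimizes a convex quadratic plus a separable convex function by iterating a triangle proximal operator. Moreau's proximal operator never increases the distance between two points. We ask how much its triangular counterpart can increase it, per sweep and in the most favorable metric. We determine the worst case as the dimension $n$ grows, for every relaxation parameter. For Hessians with unit diagonal and norm at most $M$, the answer has a transition at $M\asymp\sqrt{n/\ln n}$, and we find the leading constant on both sides. For cyclic coordinate descent with no restriction on the spectrum, the worst-case factor is $(1+o(1))\sqrt{n/(2\ln n)}$. It is asymptotically attained by strongly convex Lasso and nonnegative least squares problems.

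## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\tfrac12x^TAx+b^Tx+h(x),\qquad h(x)=\sum_{i=1}^nh_i(x_i),\tag{1}$$

where $A$ is symmetric positive semidefinite and each $h_i$ is closed, proper and convex. The Lasso and nonnegative least squares are the standard examples. We scale the variables so that $A=L+I+L^T$, with $L$ strictly lower triangular.

GMSA [1] fixes $\omega\in(0,2)$ and iterates the *triangle proximal operator*

$$\mathcal T(x)\triangleq(B+\partial h)^{-1}(-Cx-b),\qquad B=L+\tfrac1\omega I,\quad C=A-B.\tag{2}$$

The further parameter $\epsilon$ of [1] only replaces $1/\omega$ by $1/\omega+\epsilon$ here, so we omit it. Evaluating $\mathcal T$ amounts to the sweep

$$x_i\leftarrow P_i\big(x_i-\omega(Ax+b)_i\big),\quad i=1,\dots,n,\qquad P_i\triangleq\operatorname{prox}_{\omega h_i}.\tag{3}$$

Thus GMSA contains cyclic coordinate descent ($\omega=1$) and projected successive over-relaxation (SOR).

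Yuan et al. present $\mathcal T$ as a counterpart of Moreau's operator $(I+\partial h)^{-1}$, which is nonexpansive. To make the distance to a solution decrease, however, they add a correction step. This raises the question of how far $\mathcal T$ itself is from being nonexpansive. We measure this by the *expansion factor*

$$\Lambda(\mathcal T)\triangleq\lim_{k\to\infty}\operatorname{Lip}(\mathcal T^k)^{1/k}.\tag{4}$$

The limit exists by submultiplicativity. It is the infimum of the Lipschitz constants of $\mathcal T$ over all metrics bi-Lipschitz equivalent to the Euclidean one: for $\lambda>\Lambda(\mathcal T)$, use the metric $\sup_{k\ge0}\lambda^{-k}\|\mathcal T^kx-\mathcal T^kx'\|$.

Most work on these methods concerns the convergence of a single trajectory [1, 2]. Worst-case rates in the linear case were studied by Oswald [3], Oswald and Zhou [4], and Sun and Ye [5], using the logarithmic norm of triangular truncation. That norm is $(1/\pi+o(1))\ln n$ on $n\times n$ matrices with the spectral norm [6]. These tools give $\Lambda(\mathcal T)=O(\min\{n,\|A\|\ln n\})$. They give no matching examples, since for $h=0$ the sweep is nonexpansive in the energy norm.

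The comparison of two trajectories matters when one differentiates through a solver. Bolte, Pauwels and Vaiter [7] prove convergence of derivatives under a contraction hypothesis, and show that it can fail for the heavy-ball method. Bertrand et al. [8] prove it for proximal coordinate descent at nondegenerate solutions. We know of no earlier determination of the worst-case order of (4).

**Contributions.** Let $\Lambda_n(m,M)$ be the supremum of $\Lambda(\mathcal T)$ over all instances of (1) with unit diagonal and $mI\preceq A\preceq MI$. Put $\delta\triangleq(2-\omega)/\omega$ and $\nu_n\triangleq\sqrt{n/\ln n}$.

**(i)** For each $A$, we identify the worst case over $h$ with a joint spectral radius (see Subsection 2.1).

**(ii)** We prove matching upper and lower bounds (see Subsections 2.2–2.4), which give

$$\Lambda_n(m,M)\sim\begin{cases}\dfrac{2(M-m)}{\pi(\delta+m)}\,\ln\dfrac{\nu_n}{M},& M/\nu_n\to0,\\[3mm]\sqrt{\dfrac{1-m}{2(\delta+m)}}\ \nu_n,& M/\nu_n\to\infty.\end{cases}$$

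**(iii)** We give three extensions (see Section 3). For $\omega\ge1$, the same formulas hold when $h$ is the $\ell_1$ norm or a nonnegativity constraint. For $\omega=1$, expansion becomes possible at $\|A-I\|\sim\pi/\ln n$. Finally, the correction step of [1] removes the expansion.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\mathrm i$ for the imaginary unit. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants. Throughout, $0\le m<1<M$ and

$$\gamma\triangleq\delta+m,\qquad W\triangleq M-m.$$

Note that $B+B^T=A+\delta I$. The number to which $P_i$ is applied in (3) is called the *argument* of that update.

## 2 Expansion Analysis

### 2.1 Linearizing the Triangle Proximal Operator

For $s\in[0,1]^n$, let $J_s$ be the matrix of the linear sweep

$$u_i\leftarrow s_i\big(u_i-\omega(Au)_i\big),\qquad i=1,\dots,n.\tag{5}$$

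**Lemma 1.** *Let $u=x-x'$ and $v=\mathcal T(x)-\mathcal T(x')$. Then:*

*(i) $v=J_su$ for some $s\in[0,1]^n$.*

*(ii) $v_i(Bv+Cu)_i\le0$ for every $i$.*

*(iii) If $A\succeq mI$, then $\|v\|\le2\|C\|\|u\|/\gamma$.*

*Proof.* (i) Let $\tau_i$ be the difference of the two arguments of $P_i$. Since $P_i$ is nondecreasing and 1-Lipschitz, $v_i=s_i\tau_i$ with $s_i\in[0,1]$.

(ii) We have $\omega(Bv+Cu)_i=v_i-\tau_i$ and $v_i(v_i-\tau_i)=s_i(s_i-1)\tau_i^2\le0$.

(iii) Summing (ii) gives $\frac\gamma2\|v\|^2\le\langle v,Bv\rangle\le-\langle v,Cu\rangle$. ∎

Define

$$N_k(A)\triangleq\max_{s^1,\dots,s^k\in\{0,1\}^n}\|J_{s^k}\cdots J_{s^1}\|,\qquad\hat\rho(A)\triangleq\lim_{k\to\infty}N_k(A)^{1/k}.$$

Thus $\hat\rho(A)$ is a joint spectral radius in the sense of Rota and Strang [9].

**Theorem 1.** *(Worst Case for a Given Matrix) For all $b$, $h$ and $k$, we have $\operatorname{Lip}(\mathcal T^k)\le N_k(A)$. For $b=0$, there is a single $h$ that gives equality for all $k$. Hence $\max_{b,h}\Lambda(\mathcal T)=\hat\rho(A)$.*

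*Proof.* (i) The product $J_{s^k}\cdots J_{s^1}$ is affine in each scalar $s_i^j$ separately. Its norm over $[0,1]^{kn}$ is therefore largest at a vertex. Lemma 1(i) gives the inequality.

(ii) Iterate (5) with a constant $s$ from a point $x$, and let $\tau_i^k$ be the argument of coordinate $i$ in sweep $k$. We claim that $\tau_i^k$ and $\tau_i^k-\tau_i^{k'}$, for $k\ne k'$, are nonzero polynomials in $(s,x)$.

If $\omega\ne1$, the choice $s=e_i/2$, $x=e_i$ gives $\tau_i^k=2^{1-k}(1-\omega)^k$. If $\omega=1$ and $A_{ij}\ne0$ for some $j\ne i$, the choice $s=x=(e_i+e_j)/2$ gives a nonzero geometric sequence with ratio $A_{ij}^2/4$. In the remaining case the argument of coordinate $i$ is always zero, so its slope affects no product and we ignore that coordinate.

Choose $(s,x)\in(0,1)^n\times\mathbb R^n$ outside the zero sets of these countably many polynomials. The linear iteration is GMSA with $h(x)=\frac12x^THx$ for a positive diagonal matrix $H$. The descent inequality

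$$f(x^{k+1})\le f(x^k)-\tfrac\delta2\|x^{k+1}-x^k\|^2$$

of [1, proof of Theorem 1] shows that $(A+H)x^{k+1}=C(x^{k+1}-x^k)\to0$. So, for each $i$, the numbers $\tau_i^k$ are distinct, nonzero, and tend to zero. We can surround them by disjoint intervals that avoid zero.

Let $\bar s^1,\bar s^2,\dots$ be a sequence in $\{0,1\}^n$ containing every finite word. Modify $t\mapsto s_it$ inside each interval so that its slope near $\tau_i^k$ is $\bar s_i^k$. Since $0<s_i<1$, we can keep all slopes in $[0,1]$ and preserve the values at $\tau_i^k$ and at the endpoints.

Every nondecreasing 1-Lipschitz function on $\mathbb R$ is the proximal operator of a closed proper convex function [10]. The modified functions therefore define an admissible $h$. The trajectory is unchanged, and every product in the definition of $N_k(A)$ is the Jacobian of $\mathcal T^k$ at one of its points. ∎

### 2.2 Upper Bounds

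Our first bound uses the classical circle criterion with exponential weights; see [11] for this technique in optimization. We let the weight change after every coordinate update. The resulting quadratic form has an explicit Fourier representation.

**Lemma 2.** *Let $mI\preceq A\preceq MI$, $\lambda>1$, $\sigma=(\ln\lambda)/n$ and $E=\operatorname{diag}(e^{-\sigma},\dots,e^{-n\sigma})$. Let $|\zeta|=1/\lambda$, and write the $n$-th roots of $\zeta$ as $\xi_l=e^{-\sigma+\mathrm i\theta_l}$ with $\theta_l\in(-\pi,\pi]$. For every unit vector $z\in\mathbb C^n$, there are $c_l\in[0,W]$ with $\sum_lc_l=(1-m)n$ such that*

$$2z^*E(B+\zeta C)E^{-1}z=\delta(1-\zeta)+m(1+\zeta)+\frac{1-\zeta}{n}\sum_lc_l\frac{1+\xi_l}{1-\xi_l}.\tag{6}$$

*Proof.* Put

$$g_l\triangleq(1-\zeta)\frac{1+\xi_l}{1-\xi_l}=1+2\xi_l+\dots+2\xi_l^{n-1}+\xi_l^n.$$

The average of $e^{\mathrm iq\theta_l}$ over $l$ vanishes unless $n$ divides $q$. It equals $1$ for $q=0$ and $\lambda\zeta$ for $q=n$. Hence, for integers $|d|<n$,

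$$\frac1n\sum_lg_le^{-\mathrm id\theta_l}=\begin{cases}2e^{-\sigma d},&d>0,\\1+\zeta,&d=0,\\2\zeta e^{-\sigma d},&d<0.\end{cases}$$

Also, $2(B+\zeta C)=\delta(1-\zeta)I+2L+(1+\zeta)I+2\zeta L^T$. Comparing entries, the left side of (6) equals

$$\delta(1-\zeta)+\frac1n\sum_lg_la_l,\qquad a_l\triangleq\sum_{i,j}\bar z_iA_{ij}z_je^{-\mathrm i(i-j)\theta_l}.$$

Each $a_l$ is a Rayleigh quotient of $A$, so $a_l\in[m,M]$. Their average is $\sum_iA_{ii}|z_i|^2=1$. Set $c_l=a_l-m$ and use $\frac1n\sum_lg_l=1+\zeta$. ∎

**Theorem 2.** *(Upper Bound in Terms of the Spectrum) Let $\lambda>1$ and $G\triangleq(\lambda-1)\ln\lambda/(2\pi)$. Then $\Lambda_n(m,M)\le\lambda$ whenever*

$$\gamma(\lambda-1)>\frac W\pi\Big[1+\frac1G+\ln\Big(1+\frac n{WG}\Big)\Big].\tag{7}$$

*Proof.* (i) We first bound the real part of (6) from below. Its first two terms contribute at least $\gamma(1-1/\lambda)$. Moreover,

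$$\operatorname{Re}g_l=\frac{(1-\operatorname{Re}\zeta)\sinh\sigma+\operatorname{Im}\zeta\,\sin\theta_l}{\cosh\sigma-\cos\theta_l}.$$

This can be negative only if $\theta_l$ has the sign opposite to $\operatorname{Im}\zeta$ and $|\theta_l|>(\lambda-1)\sigma$. In that case,

$$\operatorname{Re}g_l\ge-\lambda^{-1}\cot(|\theta_l|/2)\ge-\frac2{\lambda|\theta_l|}.$$

Number these angles $j=0,1,\dots$ by increasing modulus. The $j$-th has modulus at least $2\pi(G+j)/n$. Their total contribution is therefore at least $-\frac1{\pi\lambda}\sum_j\frac{c_j}{G+j}$, and

$$\sum_j\frac{c_j}{G+j}\overset{(a)}{\le}W\sum_{0\le j\le n/W}\frac1{G+j}+W\overset{(b)}{\le}W\Big[1+\frac1G+\ln\Big(1+\frac n{WG}\Big)\Big].$$

Here step (a) uses $c_j\le W$ for $j\le n/W$ and $\sum_jc_j\le n$ for the other terms; step (b) is an integral comparison. By (7), there is a constant $\kappa>0$ with

$$\operatorname{Re}z^*(\tilde B+\zeta\tilde C)z\ge\kappa\|z\|^2\qquad\text{for all }z\in\mathbb C^n,\ |\zeta|=1/\lambda,\tag{8}$$

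where $\tilde B=EBE^{-1}$ and $\tilde C=ECE^{-1}$.

(ii) Put $y^k=\lambda^{-k}E(\mathcal T^kx-\mathcal T^kx')$. Since $E$ is diagonal, Lemma 1(ii) gives

$$\langle y^k,\tilde By^k+\lambda^{-1}\tilde Cy^{k-1}\rangle\le0,\qquad k\ge1.$$

Apply (8) to $z=\sum_{k=1}^Ky^ke^{\mathrm ik\psi}$ and $\zeta=e^{\mathrm i\psi}/\lambda$, and average over $\psi$. We obtain

$$\kappa\sum_{k=1}^K\|y^k\|^2\le\sum_{k=1}^K\langle y^k,\tilde By^k\rangle+\frac1\lambda\sum_{k=2}^K\langle y^k,\tilde Cy^{k-1}\rangle\le-\frac1\lambda\langle y^1,\tilde Cy^0\rangle.$$

Thus $\|y^K\|\le\|\tilde C\|\|y^0\|/(\kappa\lambda)$ for every $K$, and $\operatorname{Lip}(\mathcal T^K)=O(\lambda^K)$. ∎

The sharp constant for large $M$ requires one more observation. Call an update in (5) with slope zero a *reset*. A coordinate cannot lose a nonzero value through a reset in two consecutive sweeps. The next lemma turns this restriction into a factor of two.

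**Lemma 3.** *Let $c>0$ and $\chi_t\in\{0,1\}$, with $\chi_t=0$ for $t\le n$ and $\chi_t\chi_{t+n}=0$ for all $t$. Define*

$$z_t=1\quad(0\le t\le n),\qquad z_t=z_{t-1}+c\chi_tz_{t-n}\quad(t>n).$$

*If $\lambda>1$ and $2\lambda\ln\lambda>cn$, then $z_{kn}=O(\lambda^k)$ as $k\to\infty$, uniformly in $\chi$.*

*Proof.* Fix $K$, and put $v^i=(\lambda^{-k}z_{kn+i})_{k=0}^K$ for $0\le i\le n$. If $\chi_t=1$, then $\chi_{t-n}=0$, so $z_{t-n}=z_{t-n-1}$. Hence

$$v^i=\Big(I+\eta\sum_{k=1}^K\chi_{kn+i}\,e_ke_{k-1}^T\Big)v^{i-1},\qquad\eta\triangleq c/\lambda.$$

The pairs $\{k-1,k\}$ with $\chi_{kn+i}=1$ are disjoint. The matrix is therefore a direct sum of ones and blocks $\begin{pmatrix}1&0\\\eta&1\end{pmatrix}$. Its norm is at most $\eta/2+\sqrt{1+\eta^2/4}\le e^{\eta/2}$.

Since $v^0_0=1$ and $v^0_k=v^n_{k-1}/\lambda$, we get

$$\|v^0\|\le1+\lambda^{-1}\|v^n\|\le1+\lambda^{-1}e^{cn/(2\lambda)}\|v^0\|.$$

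The last coefficient is less than one. So $\|v^0\|$ is bounded independently of $K$ and $\chi$. ∎

**Theorem 3.** *(Upper Bound in Terms of the Dimension) For fixed $\omega$ and $m$, uniformly in $M$,*

$$\Lambda_n(m,M)^2\le(1+o(1))\,\frac{1-m}{2\gamma}\cdot\frac n{\ln n}.$$

*Proof.* By Theorem 1, it suffices to consider (5) with slopes in $\{0,1\}$. Number the updates $t=1,2,\dots$. Let $s_t$ be the slope of update $t$, and let $u_t$ be the value it writes. For $t>n$, the value it overwrites is $u_{t-n}$.

Write $A-mI$ as the Gram matrix of vectors $w_1,\dots,w_n$, extended periodically. Then $\|w_t\|^2=1-m$. Put $r_t=\sum_{j=t-n+1}^tu_jw_j$ for $t\ge n$.

(i) We estimate one update with $t>n$. If $s_t=0$, then

$$u_t=0,\qquad\|r_t\|\le\|r_{t-1}\|+\sqrt{1-m}\,|u_{t-n}|.\tag{9}$$

If $s_t=1$, then $d\triangleq u_t-u_{t-n}=-\omega(mu_{t-n}+\langle w_t,r_{t-1}\rangle)$ and $r_t=r_{t-1}+dw_t$. Therefore

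$$\|r_t\|^2-\|r_{t-1}\|^2=-\gamma d^2-2mu_{t-n}d=-\gamma u_t^2+2\delta u_tu_{t-n}+(m-\delta)u_{t-n}^2.$$

Fix $a\in(0,\gamma)$ and $Q\ge1$ with $aQ\ge m+\delta^2/(\gamma-a)$. Young's inequality gives

$$\|r_t\|^2+au_t^2\le\|r_{t-1}\|^2+aQu_{t-n}^2.\tag{10}$$

(ii) We build a Lyapunov function adapted to the slopes. Put $\chi_t=s_{t-n}(1-s_t)$ for $t>n$, so that $\chi_t\chi_{t+n}=0$. Take $z_t$ from Lemma 3 with $c=(1-m)/(aQ)$, and set $R_t=Q^{t/n}z_t$. Then, for $t>n$,

$$R_t\ge QR_{t-n},\qquad R_t\ge R_{t-1}+\chi_t\frac{1-m}aR_{t-n}.\tag{11}$$

We claim that

$$V_t\triangleq\frac{\|r_t\|^2}{R_t}+a\sum_{j=t-n+1}^t\frac{u_j^2}{R_j}$$

is nonincreasing. Equivalently,

$$\frac{\|r_t\|^2+au_t^2}{R_t}\le\frac{\|r_{t-1}\|^2}{R_{t-1}}+\frac{au_{t-n}^2}{R_{t-n}}.$$

For $s_t=1$, this follows from (10) and (11). For $s_t=s_{t-n}=0$, it follows from $u_t=0$ and $r_t=r_{t-1}$. For $\chi_t=1$, (9) and the Cauchy–Schwarz inequality give

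$$\|r_t\|^2\le\Big(R_{t-1}+\frac{1-m}aR_{t-n}\Big)\Big(\frac{\|r_{t-1}\|^2}{R_{t-1}}+\frac{au_{t-n}^2}{R_{t-n}}\Big),$$

and (11) again proves the claim.

(iii) After $k$ sweeps, the squared norm of the iterate is at most $R_{kn}V_n/a$. The value $V_n$ is bounded uniformly over unit initial vectors and all slopes. Lemma 3 yields $\hat\rho(A)^2\le Q\lambda$ whenever $2\lambda\ln\lambda>(1-m)n/(aQ)$.

Since $a$ and $Q$ do not depend on $n$, we can take $\lambda\sim(1-m)n/(2aQ\ln n)$. The factor $Q$ cancels. Letting $n\to\infty$ and then $a\uparrow\gamma$ completes the proof. ∎

### 2.3 Lower Bounds

Our examples are circulant matrices of odd order in which every second update is a reset. Their building blocks are Gram matrices of equally spaced planar vectors, which also serve as examples for linear SOR [4].

Let $n=4p+1$. For integers $-p<l\le p$, define

$$\theta_l\triangleq\frac{(4l-1)\pi}{2n},\qquad\vartheta_l\triangleq\frac\pi2+\theta_l=\frac{2\pi(p+l)}n.$$

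Given weights $c_l\ge0$ with $\mu\triangleq1-\sum_lc_l\ge0$, put

$$A=\mu I+\sum_lc_l\big[\cos((i-j)\vartheta_l)\big]_{i,j}.\tag{12}$$

This matrix is circulant and has unit diagonal. Its eigenvalues are $\mu$ and the numbers $\mu+nc_l/2$. For $\lambda\ge1$ and $\sigma=(\ln\lambda)/n$, define

$$K_\lambda(\theta)\triangleq\cosh\sigma\,\frac{\sinh\sigma-\lambda^{-1}\sin\theta}{\sinh^2\sigma+\sin^2\theta},\qquad\Psi(\lambda)\triangleq\delta+\mu+\sum_lc_lK_\lambda(\theta_l).\tag{13}$$

**Lemma 4.** *Let $s^1$ and $s^2$ be the indicator vectors of the even and odd coordinates, respectively. If $\Psi(\lambda_0)<0$, then $\hat\rho(A)\ge\rho(J_{s^2}J_{s^1})^{1/2}>\lambda_0$.*

*Proof.* As $\lambda\to\infty$, we have $\Psi(\lambda)\to\delta+1>0$. So $\Psi(\lambda)=0$ for some $\lambda>\lambda_0$.

Put $q=\sigma-\mathrm i\theta_l$. Since $e^{-nq}=-\mathrm i/\lambda$, summing a geometric series gives

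$$1+2\sum_{j=1}^{2p}e^{-2\sigma j}\cos(2j\theta_l)=\operatorname{Re}\frac{\cosh q+\mathrm i/\lambda}{\sinh q}=K_\lambda(\theta_l).\tag{14}$$

Number the updates as in Theorem 3, with $u_{1-n},\dots,u_0$ the initial values. Because $n$ is odd, alternating $s^1$ and $s^2$ makes update $t$ a reset exactly when $t$ is odd. A sequence that vanishes at odd $t$ is thus a trajectory if, for even $t$,

$$u_t=-\omega\sum_{j=1}^{2p}(-1)^j\Big(\sum_lc_l\cos(2j\theta_l)\Big)u_{t-2j}.$$

Substitute $u_t=(-1)^{t/2}e^{\sigma t}$. By (14), the condition becomes $2/\omega+\sum_lc_l(K_\lambda(\theta_l)-1)=0$, which is $\Psi(\lambda)=0$. Two sweeps multiply this trajectory by $-\lambda^2$, so $-\lambda^2$ is an eigenvalue of $J_{s^2}J_{s^1}$. ∎

**Remarks.** The smallest case can be checked by hand. Take $n=5$, $\omega=1$ and $A_{ij}=\cos(4\pi(i-j)/5)$. The recursion is

$$u_t=-\tfrac{\sqrt5-1}4u_{t-2}+\tfrac{\sqrt5+1}4u_{t-4}.$$

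It has a solution with $u_t/u_{t-2}=-1.067\ldots$, so $\hat\rho(A)>1.17$.

### 2.4 The Sharp Expansion Factor

**Theorem 4.** *(Worst-Case Expansion) Fix $\omega\in(0,2)$ and $m\in[0,1)$, and let $M=M_n$ satisfy $\inf_nM_n>1$. As $n\to\infty$:*

*(i) If $M/\nu_n\to0$, then $\Lambda_n(m,M)\sim\dfrac{2W}{\pi\gamma}\ln\dfrac{\nu_n}M$.*

*(ii) If $M/\nu_n\to\infty$, then $\Lambda_n(m,M)\sim\sqrt{\dfrac{1-m}{2\gamma}}\,\nu_n$.*

*(iii) If $M\asymp\nu_n$, then $\Lambda_n(m,M)\asymp\nu_n$.*

*Proof.* Adding uncoupled coordinates does not decrease the expansion factor. Changing $n$ by a bounded amount does not affect the formulas. For the lower bounds, we may therefore assume $n=4p+1$ and use Theorem 1 and Lemma 4.

*(i), upper bound.* Put $\ell\triangleq2\ln(\nu_n/M)$. Then $\ell\to\infty$, $e^\ell=n/(M^2\ln n)$, $W\asymp M$ and $M\ell=O(\nu_n)$.

Fix $\varepsilon>0$ and take $\lambda=(1+\varepsilon)W\ell/(\pi\gamma)$. For large $n$ we have $M\le\lambda\le n$, and the bracket in (7) is at most

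$$\ell+\ln\frac{\ln n}{\ln\lambda}+O(1).$$

If $M\ge n^{1/4}$, the middle term is bounded. Otherwise it is $O(\ln\ln n)=o(\ell)$. Hence (7) holds for large $n$, and Theorem 2 applies.

*(i), lower bound.* Fix a small $\varepsilon>0$ and set

$$m'=m+\varepsilon,\qquad W'=W-2\varepsilon,\qquad\lambda=\frac{(1-\varepsilon)W'\ell}{\pi(\delta+m')},\qquad l_0=\lceil\ell\lambda\ln\lambda\rceil.$$

Then

$$l_0=O(M\ell^2\ln n)=O\big((n/M)\ell^2e^{-\ell}\big)=o(n/M).\tag{15}$$

Give weight $c_l=2W'/n$ to $N=\lfloor(1-m')n/(2W')\rfloor$ indices, and weight zero to the others. Then $\mu=m'+o(1)$, so the eigenvalues $\mu$ and $\mu+W'$ lie in $(m,M)$ for large $n$. Choose the first $N$ indices of the list

$$l_0+1,\ l_0+2,\ \dots,\ p,\ -p+1,\ -p+2,\ \dots$$

Since $\inf_nM_n>1$ and $\varepsilon$ is small, $2N/n$ stays bounded away from one. Together with (15), this shows that any negative angles selected stay bounded away from zero. Their total contribution to $\Psi(\lambda)$ is $O(\sigma+1/\lambda)=o(1)$.

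For $l_0<l\le p$, we have $\sin\theta_l\ge3l/n\ge\ell\lambda\sigma$. Thus, uniformly in these $l$,

$$K_\lambda(\theta_l)=-\frac{1+o(1)}{\lambda\sin\theta_l}\le-(1-o(1))\frac n{2\pi\lambda l}.$$

The last positive index selected is $l_1=\min\{l_0+N,p\}\asymp n/M$. By (15),

$$\sum_{l_0<l\le l_1}\frac1l\ge\ell-2\ln\ell-O(1).$$

It follows that

$$\Psi(\lambda)\le\delta+m'-(1-o(1))\frac{W'\ell}{\pi\lambda}+o(1)<0$$

for large $n$. Apply Lemma 4 and let $\varepsilon\downarrow0$.

*(ii) and (iii).* Theorem 3 gives both upper bounds. For the lower bounds, fix $\mu\in(m,1)$ and $\beta>0$, and take $\lambda=\beta\nu_n$. Then $\sigma\sim1/(2\nu_n^2)$, and (13) gives

$$K_\lambda(t/\nu_n)\longrightarrow\frac1{2t^2}-\frac1{\beta t}\tag{16}$$

uniformly for $t$ in compact subsets of $(0,\infty)$.

Distribute the weight $1-\mu$ equally over $\lceil n/M\rceil$ consecutive indices. The spectrum then lies in $[\mu,1+M/2]\subset(m,M)$. The selected values of $\nu_n\theta_l$ span an interval of length $O(\nu_n/M)$.

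In case (ii), place the indices so that all these values tend to $\beta$. By (16),

$$\Psi(\lambda)\longrightarrow\delta+\mu-\frac{1-\mu}{2\beta^2}.$$

This is negative if $\beta^2<(1-\mu)/(2(\delta+\mu))$. Apply Lemma 4 and let $\mu\downarrow m$.

In case (iii), place the values in a fixed interval $[1,t_0]$. Then

$$\limsup_n\Psi(\lambda)\le\delta+\mu+(1-\mu)\Big(\frac12-\frac1{\beta t_0}\Big),$$

which is negative for a small fixed $\beta$. ∎

**Remarks.** **(i)** Since $\operatorname{tr}A=n$, the choice $m=0$, $M=n$ imposes no restriction. The worst case over all instances is therefore

$$\Lambda_n(0,n)\sim\sqrt{\frac\omega{2-\omega}\cdot\frac n{2\ln n}}.$$

**(ii)** For $M=n^{o(1)}$, the upper bound in part (i) also follows from Lemma 1(iii) and [6]. Theorem 2 is needed for larger $M$.

**(iii)** No fixed relaxation parameter, however small, keeps the expansion factor bounded in all dimensions. This remains true when the spectrum is confined to an arbitrarily short fixed interval around one.

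## 3 Extensions

### 3.1 When h is the $\ell_1$ Norm or a Nonnegativity Constraint

The function $h$ in Theorem 1 has infinitely many pieces. For $\omega\ge1$, four extra variables let us replace it by a standard regularizer. They act as a decaying clock that drives the resets. Imitating one-way connections by graded scales is an idea from symmetric neural networks; see [12].

**Theorem 5.** *(Sharpness for Standard Regularizers) Let $1\le\omega<2$, let $A$ have unit diagonal and spectrum in $(m,M)$, and let $s^1,s^2\in\{0,1\}^n$. Let $h$ be either $\|\cdot\|_1$ or the indicator of the nonnegative orthant. For every $\varepsilon>0$, there is an instance of dimension $n+4$ with this $h$, unit diagonal and spectrum in $(m,M)$ such that*

$$\Lambda(\mathcal T)\ge\rho(J_{s^2}J_{s^1})^{1/2}-\varepsilon.$$

*Consequently, for $\omega\ge1$, Theorem 4 holds with $h$ restricted to either function.*

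*Proof.* Use variables $v=(c,y,x)\in\mathbb R^3\times\mathbb R\times\mathbb R^n$, in this order. For any matrix $H$ with unit diagonal, let $F_H$ be the sweep $v_i\leftarrow P_i(v_i-\omega(Hv)_i)$, where $P_i(t)=t$ for $i\le3$ and $P_i(t)=\max(t,0)$ otherwise. This map is positively homogeneous.

*(i) The clock.* Let $A_0$ be the $3\times3$ matrix with unit diagonal and off-diagonal entries $-a$, where $a>0$ is small. Its updates obey a scalar recursion. The eigenvalues of its sweep matrix $G_0$ are thus the cubes of the roots of

$$z^3-\omega a(z^2+z)+\omega-1=0.$$

There is a simple root $z_0\in(-1,0)$. If $\omega=1$, the other roots are $0$ and $a+|z_0|$. If $\omega>1$, they are nonreal with positive real part. Their cubes are then nonreal too, because $\operatorname{Im}z^3=\omega a(2\operatorname{Re}z+1)\operatorname{Im}z$.

Put $r=-z_0^3\in(0,1)$. In both cases, $r^2$ is a simple eigenvalue of $G_0^2$. Distinct values of $a$ give distinct roots $z_0$. We can therefore choose $a$ so that $r^2$ is not an eigenvalue of $J_{s^2}J_{s^1}$ and the spectrum of $A_0$ lies in $(m,M)$. Starting from $c^0=(z_0^{-2},z_0^{-1},1)$, we have $c^k=(-r)^kc^0$.

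*(ii) One-way coupling.* Let $y$ obey $y\leftarrow\max((1-\omega)y+c_3,0)$, with $y^0=1$. Its arguments in the first two sweeps are $1-\omega-r<0$ and $r^2>0$. Hence $(c_3,y)$ takes the linearly independent values $(-r,0)$ and $(r^2,r^2)$.

By choosing the coefficients of $c_3$ and $y$ in the row of $x_i$, we can add any two numbers to its arguments in these two sweeps. Start from $x^0=s^2$. Choose the coefficients so that the argument in sweep $k\in\{1,2\}$ is $r^k$ if $s_i^k=1$, and $-r^k$ otherwise.

This defines a block lower triangular matrix $H_0$ with diagonal blocks $A_0$, $1$, $A$. The vector $v^0=(c^0,1,s^2)$ satisfies $F_{H_0}^2(v^0)=r^2v^0$, and no maximum is evaluated at its kink.

Let $\Phi(H)$ be the matrix of two sweeps when each maximum is replaced by the branch selected on this orbit. Then $\Phi(H_0)$ is block lower triangular with diagonal blocks $G_0^2$, $0$, $J_{s^2}J_{s^1}$. In particular, $r^2$ is a simple eigenvalue of $\Phi(H_0)$.

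*(iii) Symmetrization.* Let $D=\operatorname{diag}(I_3,\eta,\eta^2I_n)$ with $\eta>0$. Let $\tilde A$ be the symmetric matrix whose diagonal and lower blocks agree with those of $DH_0D^{-1}$. As $\eta\to0$,

$$\tilde A\to\operatorname{diag}(A_0,1,A),\qquad H_\eta\triangleq D^{-1}\tilde AD\to H_0.$$

For small $\eta$, the spectrum of $\tilde A$ lies in $(m,M)$. By simplicity, $\Phi(H_\eta)$ has an eigenvalue in $(0,1)$ with a real eigenvector $v^\eta$ near $v^0$. The strict signs of the arguments persist for two sweeps. By homogeneity, they persist forever.

The Jacobian of $F_{H_\eta}^{2k}$ at any positive multiple of $v^\eta$ is therefore $\Phi(H_\eta)^k$. Moreover, $F_{\tilde A}=DF_{H_\eta}D^{-1}$.

*(iv) The regularizer.* Put $v^*=(1,1,1,0,\dots,0)$. Take $b=-\tilde Av^*$ for the nonnegativity constraint, and $b=-\tilde Av^*-\mathbf 1$ for the $\ell_1$ norm. In both cases, (3) gives

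$$\mathcal T(v^*+v)=v^*+F_{\tilde A}(v)$$

for all $v$ near zero. The orbit of a small positive multiple of $Dv^\eta$ stays in this neighborhood. Hence $\Lambda(\mathcal T)^2\ge\rho(\Phi(H_\eta))$, and continuity of the spectral radius proves the bound.

The last assertion follows because every lower-bound example in Theorem 4 has spectrum in $(m,M)$ and alternates two slope vectors. ∎

**Remarks.** These problems are strongly convex, so GMSA converges to their unique solution from every starting point. Strict complementarity fails at that solution, which places them outside the hypotheses of [8].

### 3.2 When A is Close to the Identity

For coordinate descent, we can also locate the onset of expansion.

**Theorem 6.** *(Sharp Contraction Threshold) Let $\omega=1$, fix $\beta>0$, and consider unit-diagonal matrices with $\|A-I\|\le\beta/\ln n$. For all sufficiently large $n$:*

*(i) If $\beta<\pi$, then $\mathcal T$ is a Euclidean contraction for every such $A$ and all $b$, $h$.*

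*(ii) If $\beta>\pi$, then some such instance with $h=\|\cdot\|_1$ has $\Lambda(\mathcal T)>1$.*

*Proof.* (i) Here $C=L^T$ is a triangular truncation of $A-I$. By [6], $\|C\|\le\beta/\pi+o(1)$. Apply Lemma 1(iii) with $\gamma=2-o(1)$.

(ii) Fix $\beta'\in(\pi,\beta)$ and put $\eta=\beta'/\ln n$. In (12), take $c_l=4\eta/n$ for $1\le l\le p$, and $c_l=0$ otherwise. Then $\|A-I\|\le(1+1/n)\eta$. Since $K_1(\theta)=-1/\sin\theta$,

$$\Psi(1)\le2-\frac{2\eta}\pi\sum_{l=1}^p\frac1l\longrightarrow2-\frac{2\beta'}\pi<0.$$

Apply Lemma 4 and Theorem 5. The margin $\beta-\beta'$ absorbs the bounded change in dimension. ∎

### 3.3 Nonexpansiveness via the Correction Strategy

The corrected method of [1] iterates $\mathcal U(x)\triangleq x+\alpha B(\mathcal T(x)-x)$. Theorem 5 of [1] compares its iterates with a solution. The same calculation applies to any pair of points.

**Proposition 1.** *If $0<\alpha\le\delta/\|B\|^2$ is constant, then $\operatorname{Lip}(\mathcal U)\le1$.*

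*Proof.* Take $u$ and $v$ from Lemma 1, and put $d=v-u$. Then

$$\langle u,Bd\rangle\overset{(a)}{\le}-\langle d,Bd\rangle-\langle u+d,Au\rangle\overset{(b)}{\le}-\langle d,Bd\rangle+\tfrac14\langle d,Ad\rangle\overset{(c)}{\le}-\tfrac\delta2\|d\|^2.$$

Step (a) sums Lemma 1(ii), using $Bv+Cu=Bd+Au$. Step (b) completes a square, and step (c) uses $B+B^T=A+\delta I$. Therefore

$$\|u+\alpha Bd\|^2\le\|u\|^2-\alpha(\delta-\alpha\|B\|^2)\|d\|^2\le\|u\|^2.\qquad∎$$

## 4 Conclusions

The worst-case expansion factor of the triangle proximal operator grows like $M\ln(\nu_n/M)$ until the Hessian norm $M$ reaches $\nu_n=\sqrt{n/\ln n}$. It then saturates at order $\nu_n$. We determined the leading constant in both regimes for every relaxation parameter.

Two points remain open. In the window $M\asymp\nu_n$, we obtain only the order of growth. For $\omega<1$, our lower bounds use the general convex function of Theorem 1, and we have not shown that the $\ell_1$ norm suffices.
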